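\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\vo}{\mathbf{1}}

\begin{document}
\title{Trading Variables for Constraints in LPs for\\ Multidimensional Knapsack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $k$-dimensional knapsack problem has two kinds of cost-independent LPs with integrality gap $1+\epsilon$. One has no extra variables and exponentially many constraints. The other, due to Pritchard, has $n^{O(k^2/\epsilon)}$ variables and constraints. In this note we determine what lies between them. Fix $k\ge2$, $0<\alpha<1$, and $\epsilon$ at most a small constant times $\alpha$. If $2^{n^{1-\alpha}}$ constraints are allowed, then $n^{\Theta(\alpha k/\epsilon)}$ variables are necessary and sufficient. The lower bound is unconditional, and it holds for covering problems too.
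\end{abstract}

\section{Introduction}
In the 0-1 \emph{$k$-dimensional knapsack problem} we pick a most profitable subset of $n$ items subject to $k$ budgets:
\[
\OPT(c)=\max\{cx \mid x\in\{0,1\}^n,\ Ax\le b\}.
\]
The $k$-by-$n$ matrix $A$ and the vector $b$ are non-negative and integral, and $c\ge 0$. In the \emph{covering version} we instead minimize $cx$ subject to $Ax\ge b$.

A \emph{formulation} of the instance $(A,b)$ is a system of linear inequalities, in $x$ and possibly further variables, such that every feasible 0-1 vector $x$ extends to a solution. It may depend on $A$ and $b$ in any way, but not on $c$. It has \emph{gap $1+\epsilon$} if, for every $c\ge0$, its optimum is within a factor $1+\epsilon$ of $\OPT(c)$.

Pritchard~\cite{Pr10}, extending work of Bienstock~\cite{Bi08} for $k=1$, gave a formulation of the packing version with gap $1+\epsilon$ that has $n^{O(k^2/\epsilon)}$ variables and about as many constraints. At the other extreme, the $n$ original variables are enough if we accept exponentially many constraints (Lemma~\ref{lem:orig}). It is reasonable to count the two resources separately, since constraints can often be generated on demand. Indeed, for the covering version Pritchard points to the knapsack-cover LP~\cite{CFLP00}, with its few variables and many constraints, as a partial substitute for a compact formulation. So we ask: how many variables can be saved by allowing a large, but subexponential, number of constraints?

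\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Fix $k\ge2$, $0<\alpha<1$ and $0<\epsilon\le\alpha/C$, and let $n$ be sufficiently large.
\begin{enumerate}
\item[(a)] Every $k$-dimensional knapsack instance with $n$ items has a formulation with gap $1+\epsilon$, at most $2^{n^{1-\alpha}}$ constraints, and at most $n^{C\alpha k/\epsilon}$ variables.
\item[(b)] For some such instance, every formulation with gap $1+\epsilon$ and at most $2^{n^{1-\alpha}}$ constraints has at least $n^{\alpha k/(C\epsilon)}$ variables. The same is true of the covering version.
\end{enumerate}
\end{theorem}

For example, with $2^{n^{0.99}}$ constraints one still needs $n^{\Omega(k/\epsilon)}$ variables. Part (b) uses no complexity assumption, and it allows real coefficients and unlimited time to construct the formulation.

In the packing instances of part (b), every feasible solution has $O(k/\epsilon)$ items. Their integer hulls therefore have polynomially many vertices, and so have exact extended formulations of polynomial size. This gives a consequence outside the knapsack setting.

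\begin{cor}\label{cor:gen}
For all $0<\alpha<1$ and $K$, there is a family of 0-1 polytopes in $\R^n$ with polynomial extension complexity, such that every extended formulation with at most $2^{n^{1-\alpha}}$ inequalities has at least $n^K$ variables.
\end{cor}

\subsection{Related Work}
Faenza \& Sanit\`a~\cite{FS15} showed that without extra variables, no polynomial number of constraints achieves gap $1+\epsilon$ for small $\epsilon$, even when $k=1$. Conforti, Di Summa \& Faenza~\cite{CDF20} showed that polynomial-size formulations for the convex hull of two polytopes can require linearly many extra variables. These are the results closest to ours. We know of no earlier lower bound of arbitrarily high polynomial degree on the number of variables, for polytopes that do have compact formulations. Counting facets of the projection cannot give one here, because $2^{O(n\log n)}$ inequalities always achieve gap $1+\epsilon$.

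Exact formulations of knapsack polytopes can need $2^{\Omega(\sqrt n)}$ inequalities~\cite{PV13}, and this exponent was recently made linear~\cite{Exp26}. Schade, Sinha \& Weltge~\cite{SSW23} bound the number of \emph{integer} variables in small mixed-integer formulations. For algorithms, Doron-Arad, Kulik \& Manurangsi~\cite{DKM24} showed under Gap-ETH that the running-time exponent $k/\epsilon$ is optimal up to polylogarithmic factors when $\epsilon$ is small. We use their method of packing many local conditions into a pair of knapsack constraints.

In part (a) we use LP duality to find a set that contains the profitable items yet meets every solution in few items. This is close to the ``neighborhoods'' with which Eisenbrand et al.~\cite{EFRW26} approximate Gomory closures. In part (b) we approximate slack functions by non-negative juntas, an approach developed in \cite{CLRS16,GLMWZ16,KMR17}, and our partitioning procedure adapts that of \cite{GLMWZ16,GPW17}. Playing a small code against a random set is familiar from monotone circuit complexity~\cite{AB87}. The shape of the trade-off is that of lopsided set disjointness~\cite{Pa11}.

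\subsection{Overview}
Section~\ref{sec:upper} proves part (a). We cut the items into about $n^\alpha$ blocks, and guess only the blocks in which the important items lie. Inside those blocks we spend constraints rather than variables.

Part (b) starts from the fact that an LP with $D$ variables proves each of its bounds using at most $D$ constraints. In Section~\ref{sec:walks} we build an instance whose best solutions are walks. There are so few walks that none collects much of a random bonus. But they are so well spread that, as Section~\ref{sec:juntas} shows, no small subset of a subexponential list of constraints can prove this.

Throughout, $k,\alpha,\epsilon$ are fixed and $n\to\infty$. Constants hidden in exponents of $n$ are absolute.

\section{Filtering by Blocks}\label{sec:upper}
We need two standard facts about rounding. The first is that a vertex of $\{x\in[0,1]^n\mid Ax\le b\}$ has at most $k$ fractional coordinates, so rounding it down loses at most $k\max_i c_i$; see~\cite{Pr10}. The second concerns formulations without extra variables; compare~\cite{FS15}.

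\begin{lemma}\label{lem:orig}
Let $Y\subseteq\{0,1\}^W$ be non-empty and down-closed, and let $K=\lceil |W|/\epsilon\rceil$. Let $Q_Y$ consist of all $x\in[0,1]^W$ with $ax\le\max_{y\in Y}ay$ for each $a\in\{0,\dots,K\}^W$. Then $cx\le(1+\epsilon)\max_{y\in Y}cy$ for all $x\in Q_Y$ and $c\ge0$.
\end{lemma}
\begin{proof}
Coordinates that vanish on $Y$ also vanish on $Q_Y$, so delete them. If $c\neq0$ on the rest, scale it so that its largest entry is $K$. Then $\max_Y cy\ge K$, and $a=\lceil c\rceil$ gives $cx\le ax\le\max_Y cy+|W|\le(1+\epsilon)\max_Y cy$.
\end{proof}

Put $\gamma=k/\epsilon+k$, and let $A_i$ be the $i$th column of $A$. A \emph{filter} is a set of the form $N=\{i\mid uA_i\ge 1/2\}$, where $u\in\R^k_{\ge0}$ and $ub\le\gamma$. A feasible solution has at most $2\gamma$ items in any filter. Since halfspaces in $\R^k$ have VC-dimension $k+1$, there are at most $(n+1)^{k+1}$ filters.

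\begin{lemma}\label{lem:filter}
For each $c\ge0$, some filter contains all but at most $2\gamma$ items of the set $H=\{i\mid c_i>\epsilon\,\OPT(c)/k\}$.
\end{lemma}
\begin{proof}
A feasible solution has at most $k/\epsilon$ items of $H$. By rounding down, $\sum_{i\in H}x_i\le\gamma$ holds for all $x\in[0,1]^n$ with $Ax\le b$. LP duality gives $u,v\ge0$ with $ub+\sum_i v_i\le\gamma$ and $uA_i+v_i\ge1$ for $i\in H$. Each item of $H$ outside the filter defined by $u$ has $v_i>1/2$.
\end{proof}

Partition the items into $\lceil n^\alpha\log^2 n\rceil$ \emph{blocks} of nearly equal size. A \emph{load} is a vector $t\le b$ in which each $t_j$ is either $0$ or of the form $A_{ji}(1+\epsilon)^h$, for an item $i$ and an integer $0\le h\le\log_{1+\epsilon}n$. There are at most $n^{k+o(1)}$ loads. A sum of $n$ non-negative terms lies between its largest term and $n$ times that term. Hence every feasible 0-1 vector $x$ has a load $t$ with $t\le Ax\le(1+\epsilon)t$.

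Let $N$ be a filter, $W$ a union of at most $4\gamma$ blocks, and $t$ a load. Write $V=[n]\setminus(N\cup W)$ and $Y=\{y\in\{0,1\}^W\mid A_Wy\le b-t\}$. We define the \emph{piece}
\[
Q(N,W,t)=\{x\in[0,1]^n\mid x_W\in Q_Y,\ \ x_{N\setminus W}=0,\ \ A_Vx_V\le(1+\epsilon)t\}.
\]
Our relaxation is
\[
Q=\bigcap_{N,\,W_0}\ \mathrm{conv}\bigcup_{W\supseteq W_0,\ t}Q(N,W,t),
\]
where $W_0$ ranges over unions of at most $2\gamma$ blocks. We write each convex hull using Balas's disjunctive formulation~\cite{Ba79}, which takes $n+1$ variables and one homogenized copy of the constraints for each piece.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We first check that $Q$ contains each feasible 0-1 vector $x$. Given $N$ and $W_0$, form $W$ by adding to $W_0$ the at most $2\gamma$ blocks in which $x$ has an item of $N$. Choose a load with $t\le A_Vx_V\le(1+\epsilon)t$. Then $x_W\in Y$, so $x\in Q(N,W,t)$.

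Next fix $c\ge0$. By Lemma~\ref{lem:filter} we can choose $N$ and $W_0$ with $H\subseteq N\cup W_0$. Let $x$ lie in a piece $Q(N,W,t)$ with $W\supseteq W_0$, so that $V$ avoids $H$. Lemma~\ref{lem:orig} gives $y\in Y$ with $c_Wx_W\le(1+\epsilon)c_Wy$. The point $x_V/(1+\epsilon)$ lies in $\{x'\in[0,1]^V\mid A_Vx'\le t\}$. Rounding down an optimal vertex of this polytope gives a 0-1 point $y'$ in it with $c_Vx_V\le(1+\epsilon)(c_Vy'+\epsilon\,\OPT(c))$. Together $y$ and $y'$ form a feasible solution, so $cx\le(1+\epsilon)^2\OPT(c)$. This bound passes to the convex hull, and hence to $Q$.

There are at most $n^{4\alpha\gamma+2k+1+o(1)}$ tuples $(N,W_0,W,t)$, so the number of variables is $n^{O(k+\alpha k/\epsilon)}$. This is $n^{O(\alpha k/\epsilon)}$ because $\epsilon\le\alpha$. Since $|W|=O(n^{1-\alpha}/\log^2n)$, the number of constraints is $2^{o(n^{1-\alpha})}$. Finally, replace $\epsilon$ by $\epsilon/3$.
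\end{proof}

\section{Walks and Knapsacks}\label{sec:walks}
We now build the instances for part (b). Set
\[
L=3200,\qquad w=\lceil 8/\alpha\rceil,\qquad k'=\lfloor k/2\rfloor,\qquad m=k'r,
\]
where $r$ is the largest multiple of $L$ not exceeding $1/(200\epsilon)$. Taking $C$ large ensures that $r\ge400w$, that $m$ exceeds any given absolute constant, and that $m$ is within an absolute constant factor of $k/\epsilon$.

Let $q$ be the largest prime with $3mq^{w+6}\le n$, so that $n=\Theta(q^{w+6})$ by Bertrand's postulate. Let $p$ be the largest even integer not exceeding $q^{w-1}$. As $(w+6)(1-\alpha)\le w-2$, we have
\begin{equation}\label{eq:p}
n^{1-\alpha}=o(p).
\end{equation}

We begin with a standard expansion property.

\begin{lemma}\label{lem:triples}
There is an absolute constant $\delta>0$ for which one can choose $m$ triples from a set of size $m/L$ so that any $j$ of them, $1\le j\le\delta m$, cover more than $3j/2$ elements.
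\end{lemma}
\begin{proof}
Choose the triples independently and uniformly. With $s=\lfloor3j/2\rfloor$, the probability of failure for a given $j$ is at most
\[
\binom mj\binom{m/L}{s}\Bigl(\frac{sL}{m}\Bigr)^{3j}\le\Bigl(e^{5/2}(3L/2)^{3/2}\sqrt{j/m}\Bigr)^j .
\]
For small enough $\delta$ this is at most $3^{-j}$, and these bounds sum to less than $1$.
\end{proof}

A \emph{seed} is an unknown with values in $\F_q^2$. Take $m/L$ shared seeds, with triples as in Lemma~\ref{lem:triples}. Each \emph{step} $i\in[m]$ reads three seeds. If $L$ does not divide $i$, it reads the $i$th triple. If $L$ divides $i$, it reads three new seeds of its own, and we call the step \emph{private}. Discard any unread seeds; at most $4m/L$ seeds remain. The \emph{label} $\ell_i\in\F_q^2$ is the sum of the seeds read by step $i$.

Let $G=\F_q^w$, and define $\Gamma:\F_q^2\to G$ by $\Gamma(u,v)=v\cdot(1,u,\dots,u^{w-1})$. This is a small-bias generator in the style of~\cite{AGHP92}. The seeds and a starting point $X_0\in G$ determine a \emph{walk}
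\begin{equation}\label{eq:step}
X_i=X_{i-1}+\Gamma(\ell_i)\qquad(i=1,\dots,m).
\end{equation}
Let $\Omega$ be the set of all choices of the seeds and $X_0$, with the uniform distribution. By Lemma~\ref{lem:triples}, every non-empty set of at most $\delta m$ steps reads some seed exactly once. The corresponding linear forms are thus linearly independent, so any set of at most $\delta m$ labels is independent and uniform.

Let $d$ be the largest integer with $2L(2d+1)\le\delta m$. Then $d\ge1$, and $d$ is at least an absolute constant times $m$. A \emph{box on $J\subseteq[m]$} is an event of the form $\{X_i\in I_i\text{ for all }i\in J\}$, where $I_i\subseteq G$ and $|I_i|\le p$. The next lemma says that boxes are unlikely. What matters is that the constant $1/4$ does not deteriorate with $L$.

\begin{lemma}\label{lem:box}
If $|J|=j\le2d+1$, then every box on $J$ has probability at most $2^j(2w/q)^{j/4}=q^{-j/4+o(1)}$.
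\end{lemma}
\begin{proof}
Put $\lambda=w/q$, and work in $L^2(G)$ with the uniform probability measure. Let $Tf(x)=\E_\ell f(x+\Gamma(\ell))$ for uniform $\ell\in\F_q^2$. The eigenvalue of $T$ at a non-trivial character is the probability that a certain non-zero polynomial of degree less than $w$ vanishes at a random $u\in\F_q$. So for $h\geq1$, the operator $T^h$ is within $\lambda^h$ in norm of the projection onto constants. If $P_I$ is multiplication by the indicator of a set $I$ of density $\rho$, it follows that
\begin{equation}\label{eq:norm}
\|P_IT^h\|=\|T^hP_I\|\le\sqrt\rho+\lambda^h .
\end{equation}
Similarly $\|P_IT^hP_{I'}\|\le2\lambda$ when $|I|,|I'|\le p$. Thus, as in~\cite{AKS87}, a walk with a uniform start and \emph{independent} labels meets any $h$ given conditions of the box with probability at most $(2\lambda)^h$.

For the analysis, continue our walk past step $m$ with independent uniform labels, still calling the multiples of $L$ private. We cover $J$ from left to right by disjoint intervals $\Delta_1,\Delta_2,\dots$ of integers. Each starts at the first uncovered element of $J$, and is extended until $|\Delta|=2L|\Delta\cap J|$. This does happen, since $|\Delta|-2L|\Delta\cap J|$ starts negative, rises by at most one at a time, and tends to infinity. Put $j_a=|\Delta_a\cap J|$. Each half of $\Delta_a$ contains exactly $j_a$ private steps. The intervals have total length $2Lj\le\delta m$, so the labels inside them are independent.

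Either the left halves or the right halves contain at least $j/2$ elements of $J$ in total. Call those halves \emph{active}, and call the other halves \emph{buffers}. We keep only the conditions of the box that lie in active halves; say there are $j'_a$ of them in $\Delta_a$. They state that $Y_a\in I'_a$, where $Y_a$ is the point of the walk just before the active half of $\Delta_a$, and the set $I'_a\subseteq G$ depends only on the labels in that half. Hence the densities $\rho_a$ of the sets $I'_a$ are independent, and $\E\rho_a\le(2\lambda)^{j'_a}$.

Now condition on all labels except those of the private steps in buffers. These remaining labels and $X_0$ are still independent and uniform. So $Y_1$ is uniform, and $Y_{a+1}-Y_a$ is a fixed vector plus the contribution of the private steps in the one buffer between the two active halves. If the left halves are active, the conditional probability that $Y_a\in I'_a$ for all $a$ is therefore
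\[
\Bigl\langle \vo,\ \prod_a\bigl(P_{I'_a}T^{j_a}S_a\bigr)\vo\Bigr\rangle
\]
for some translation operators $S_a$. If the right halves are active, the factors are $T^{j_a}P_{I'_a}S_a$ instead. (The outermost power of $T$ is harmless, since $T$ is self-adjoint and fixes $\vo$.) In both cases \eqref{eq:norm} bounds the expression by $\prod_a(\sqrt{\rho_a}+\lambda^{j_a})$. By independence and Jensen's inequality, the expectation of this product is at most $\prod_a2(2\lambda)^{j'_a/2}\le2^j(2\lambda)^{j/4}$.
\end{proof}

Next we encode walks as knapsack solutions, following the idea of~\cite{DKM24}. Equation~\eqref{eq:step} for step $i$ involves five unknowns: $X_{i-1}$, $X_i$ and three seeds. Make an item $(v,a)$ for each unknown $v$ and each of its possible values $a$. Make a \emph{step item} $(i,\phi)$ for each assignment $\phi$ to the five unknowns of step $i$ that satisfies~\eqref{eq:step}. This gives at most $3mq^{w+6}\le n$ items. With step $i$ we associate the equations
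\begin{equation}\label{eq:local}
\sum_\phi x_{i,\phi}=1,\qquad x_{v,a}=\sum_{\phi:\,\phi(v)=a}x_{i,\phi}\quad\text{for each unknown $v$ of step $i$ and each $a$.}
\end{equation}

Split $[m]$ into $k'$ \emph{stretches} of $r$ consecutive steps. For the $t$th stretch define
\[
h^tx=\sum_{i\text{ in stretch }t}\Bigl(\sum_\phi x_{i,\phi}+\sum_{v\text{ in step }i}\ \sum_a x_{v,a}\Bigr).
\]
The equations \eqref{eq:local} of this stretch imply $h^tx=6r$. Adding them up, with successive powers of a large integer as multipliers, gives one integral equation $f^tx=f^t_0$ that is equivalent to all of them on 0-1 vectors. The support of $f^t$ lies in that of $h^t$. So for a large integer $\Lambda$, the two constraints
\begin{equation}\label{eq:knap}
(\Lambda h^t+f^t)x\le6r\Lambda+f^t_0,\qquad(\Lambda h^t-f^t)x\le6r\Lambda-f^t_0
\end{equation}
have non-negative data. These $2k'$ constraints form our instance. We repeat one of them if $k$ is odd, and we pad to $n$ items using items of profit zero that are too heavy to be chosen.

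Adding the two constraints \eqref{eq:knap} gives $h^tx\le6r$. In particular a feasible solution has at most $6m$ items. If $h^tx=6r$ we call the stretch \emph{tight}; then \eqref{eq:knap} forces $f^tx=f^t_0$, so all its equations \eqref{eq:local} hold. Each $\omega\in\Omega$ gives a feasible solution $x^\omega$ in which every stretch is tight.

The profits will be random. Put $\theta=q^{-1/40}$. Let $U=(U_1,\dots,U_m)$, where each element of $G$ is placed in each $U_i$ independently with probability $\theta$. A step item $(i,\phi)$ is \emph{marked} if $\phi(X_i)\in U_i$. Let $c^U$ be $\sum_th^t$ plus a bonus of $\eta=1/(7r)$ on each marked item. Then
\begin{equation}\label{eq:value}
c^Ux^\omega=6m+\eta|Z(\omega)|,\qquad\text{where } Z=\{i\in[m]\mid X_i\in U_i\}.
\end{equation}

\begin{lemma}\label{lem:opt}
With probability $1-o(1)$ over $U$, we have $\OPT(c^U)\le6m+\eta m/4$.
\end{lemma}
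\begin{proof}
A \emph{broken walk} is a sequence $X_1,\dots,X_m$ obtained by choosing values for all seeds, and following \eqref{eq:step} in each stretch from an arbitrary starting point. There are at most $q^{8m/L+wk'}\le q^{m/200}$ broken walks. Each has $X_i\in U_i$ for more than $m/4$ indices with probability at most $2^m\theta^{m/4}=2^mq^{-m/160}$. So with probability $1-o(1)$, none does.

Assume this, and let $x$ be feasible. Its profit is the sum, over the stretches, of $h^tx$ and the bonuses of the step items chosen in stretch $t$. A stretch that is not tight contributes at most $(1+\eta)(6r-1)\le6r$. In the tight stretches, $x$ gives exactly one value to each unknown, and its step items agree with these values. Those items are thus part of a single broken walk, so at most $m/4$ of them are marked.
\end{proof}

\section{Slacks and Juntas}\label{sec:juntas}
We will study each constraint of a formulation through its slack, viewed as a non-negative function on $\Omega$. In this section all $o(1)$ terms are uniform over the functions and distributions considered.

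Put $\sigma=q^{-1/8}$. A distribution $\mu$ on $\Omega$ is \emph{spread on $K\subseteq[m]$} if $\mu(B)\le\sigma^{|J|}$ for every box $B$ on every $J\subseteq K$ with $|J|\le d+1$. By Lemma~\ref{lem:box}, the uniform distribution is spread on $[m]$.

\begin{lemma}\label{lem:conc}
Let $\mu$ be spread on $K$. With probability at least $1-2^me^{-p}$ over $(U_i)_{i\in K}$, every $z\subseteq K$ with $|z|\le d$ satisfies $\mu(Z\cap K=z)=(1+o(1))\theta^{|z|}$.
\end{lemma}
\begin{proof}
For $y\in G$ let $\chi_i(y)=\theta^{-1}\vo[y\in U_i]-1$. These random variables are independent with mean zero, and $|\E\chi_i(y)^h|\le\theta^{-(h-1)}$ for $h\ge2$. For non-empty $J\subseteq K$ with $|J|\le d+1$, put $V_J=\E_\mu\prod_{i\in J}\chi_i(X_i)$.

To bound $\E_UV_J^p$, draw walks $X^1,\dots,X^p$ independently from $\mu$. Call a pair $(i,a)\in J\times[p]$ a \emph{repeat} if $X^a_i\in\{X^1_i,\dots,X^{a-1}_i\}$, and let $\nu$ be the number of repeats. For fixed walks, $\E_U\prod_{a}\prod_{i\in J}\chi_i(X_i^a)$ is zero unless every factor occurs at least twice. In that case $\nu\ge p/2$, and the absolute value is at most $\theta^{-\nu}\le(\sigma/\theta)^{p/2}\sigma^{-\nu}$.

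Given the earlier walks, the event that $X^a$ has repeats at all positions of a set $J'\subseteq J$ is a box on $J'$, so it has probability at most $\sigma^{|J'|}$. Summing over $J'$ for each $a$ in turn gives $\E\sigma^{-\nu}\le2^{mp}$. As $\sigma/\theta=q^{-1/10}$, we obtain
\[
\E_UV_J^p\le(2^mq^{-1/20})^p .
\]
Since $p$ is even, Markov's inequality and a union bound show that, with probability at least $1-2^me^{-p}$, we have $|V_J|\le e2^mq^{-1/20}=o(1)$ for all these $J$.

In that event, expanding $\prod_{i\in z}(1+\chi_i(X_i))$ shows that $\mu(z\subseteq Z)=(1+o(1))\theta^{|z|}$ for all $z\subseteq K$ with $|z|\le d+1$. The lemma follows from $\theta=o(1)$ and
\[
0\le\mu(z\subseteq Z)-\mu(Z\cap K=z)\le\sum_{i\in K\setminus z}\mu(z\cup\{i\}\subseteq Z).\qedhere
\]
\end{proof}

Given $U$, the \emph{profile} of a function $s:\Omega\to\R$ is
\[
\widehat s(z)=\theta^{-|z|}\,\E_\omega\bigl[s(\omega)\vo[Z(\omega)=z]\bigr]\qquad(z\subseteq[m],\ |z|\le d).
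\]
A \emph{conical junta} is a non-negative combination of functions $z\mapsto\vo[z\cap J=\zeta]$, where $\zeta\subseteq J\subseteq[m]$ and $|J|\le d$. We show that unless a non-negative function has a very high peak, its profile is almost always close to a conical junta.

\begin{lemma}\label{lem:junta}
Let $s:\Omega\to[0,q^{d/12}]$ have mean $1$. With probability at least $1-q^de^{-p}$ over $U$, there is a conical junta $g$ such that $\widehat s(z)=(1+o(1))g(z)+o(1)$ whenever $|z|\le d$.
\end{lemma}
\begin{proof}
Let $\mu$ be the distribution with density $s$. We partition $\Omega$ by growing a tree. Each node is a triple $(J,\zeta,E)$, where the event $E$ lies in a box on $J$, and $Z\cap J=\zeta$ throughout $E$. The root is $(\emptyset,\emptyset,\Omega)$. A node with $|J|>d$ is \emph{deep} and has no children. At any other node, set $R=E$ and repeat the following for as long as $\mu(R)>q^{-d}$ and $\mu(\cdot\mid R)$ is not spread on $[m]\setminus J$.
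\begin{enumerate}
\item By a fixed rule depending only on $J$ and $R$, choose a box $B$ on a set $J'\subseteq[m]\setminus J$ with $1\le|J'|\le d+1$ and $\mu(B\mid R)>\sigma^{|J'|}$.
\item For each $\zeta'\subseteq J'$, create the child $(J\cup J',\ \zeta\cup\zeta',\ R\cap B\cap\{Z\cap J'=\zeta'\})$.
\item Replace $R$ by $R\setminus B$.
\end{enumerate}
The final $R$ is the node's \emph{remainder}. It is \emph{light} if $\mu(R)\le q^{-d}$, and \emph{good} otherwise. The remainders and the events of the deep nodes partition $\Omega$.

An iteration with $|J'|=j'$ multiplies $\mu(R)$ by at most $1-\sigma^{j'}$. So a node has at most $\sigma^{-j'}d\ln q+1$ such iterations. The tree has depth at most $d+1$, and hence it has at most $q^{j/8+o(1)}$ nodes with $|J|=j$. This holds for every $U$.

A deep node has $d<|J|\le2d+1$, so Lemma~\ref{lem:box} gives $\mu(E)\le q^{d/12-|J|/4+o(1)}$. The deep nodes therefore have total measure at most $q^{d/12-d/8+o(1)}=q^{-d/24+o(1)}$. The light remainders have total measure at most $q^{-7d/8+o(1)}$. As $\theta^{-d}=q^{d/40}$, these two kinds of sets contribute $o(1)$ to $\widehat s(z)$.

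It remains to treat the good remainders. Fix $J$. The nodes with first component $J$, and their remainders, are determined by $(U_i)_{i\in J}$. Condition on these sets $U_i$, and apply Lemma~\ref{lem:conc} with $K=[m]\setminus J$ to $\mu(\cdot\mid R)$, for each good remainder $R$ of such a node. Over all $J$, the total failure probability is at most $q^{d/8+o(1)}e^{-p}\le q^de^{-p}$. When there is no failure, a good remainder $R$ of a node $(J,\zeta,E)$ contributes
\[
(1+o(1))\,\theta^{-|\zeta|}\mu(R)\,\vo[z\cap J=\zeta]
\]
to $\widehat s(z)$. Let $g$ be the sum of these terms without the factors $1+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), packing version]
Consider a formulation with gap $1+\epsilon$ that has $M\le2^{n^{1-\alpha}}$ constraints and $D$ variables. We show that $D>q^{d/20}$ for large $n$. This suffices, since $q^{d/20}=n^{\Omega(m/w)}=n^{\Omega(\alpha k/\epsilon)}$. So suppose that $D\le q^{d/20}$.

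Extend each $x^\omega$ to a solution of the formulation, and let $s_j(\omega)\ge0$ be the slack of the $j$th constraint at this solution. Discard the functions $s_j$ that are identically zero, scale the others to have mean $1$, and add the constant function $s_0=1$. Call $s_j$ \emph{flat} if its maximum is at most $q^{d/12}$. None of this depends on $U$. By \eqref{eq:p} we have $(M+1)q^de^{-p}=o(1)$. We can therefore fix one $U$ for which
\begin{itemize}
\item the conclusion of Lemma~\ref{lem:opt} holds,
\item the conclusion of Lemma~\ref{lem:junta} holds for every flat $s_j$, with a conical junta $g_j$, and
\item $\widehat{s_0}(z)=1+o(1)$ for $|z|\le d$, by Lemma~\ref{lem:conc} for the uniform distribution.
\end{itemize}

Since $\epsilon\le1/(200r)$ and $\eta=1/(7r)$, every solution of the formulation satisfies
\[
c^Ux\le(1+\epsilon)(6m+\eta m/4)\le6m+\eta m/2 .
\]
By LP duality and Carath\'eodory's theorem, the slack of this inequality is a non-negative constant plus a non-negative combination of the slacks of at most $D$ constraints. Using \eqref{eq:value} and dividing by $\eta$, we get
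\begin{equation}\label{eq:farkas}
m/2-|Z(\omega)|=\sum_ja_js_j(\omega)\qquad\text{for all }\omega\in\Omega,
\end{equation}
where $a\ge0$ has at most $D+1$ non-zero entries.

Taking means in \eqref{eq:farkas} gives $\sum_ja_j\le m/2$. If $s_j$ is not flat, evaluating \eqref{eq:farkas} where $s_j$ is largest gives $a_j\le mq^{-d/12}$. Also $\widehat{s_j}\le\theta^{-d}$ for every $j$. So the terms that are not flat contribute at most
\[
(D+1)\,m\,q^{-d/12}q^{d/40}=O(q^{-d/120})=o(1)
\]
to the profile of the right side of \eqref{eq:farkas}. The profile of the left side is $(m/2-|z|)\,\widehat{s_0}(z)$. Hence the conical junta $g=\sum_{j\text{ flat}}a_jg_j$ satisfies
\begin{equation}\label{eq:close}
g(z)=m/2-|z|+o(1)\qquad\text{whenever }|z|\le d.
\end{equation}

But no conical junta equals $m/2-|z|$ on all sets of size at most $d$. Indeed, both functions are multilinear polynomials of degree at most $d$ in the indicator vector of $z$, and such a polynomial is determined by its values on these sets. They would thus also agree at $z=[m]$, where $m/2-|z|$ is negative. The restrictions of conical juntas to sets of size at most $d$ form a finitely generated, hence closed, cone that does not depend on $n$. So $m/2-|z|$ lies at a fixed positive distance from this cone, which contradicts \eqref{eq:close} for large $n$.
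\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b), covering version]
Reverse the inequalities \eqref{eq:knap}, pad with items of weight and cost zero, and subtract the bonus $\eta$ instead of adding it. The costs $c^U$ remain non-negative. Now $h^tx\ge6r$, a tight stretch again satisfies \eqref{eq:local}, and any other stretch costs at least $(1-\eta)(6r+1)\ge6r$. So the proof of Lemma~\ref{lem:opt} gives $\OPT(c^U)\ge6m-\eta m/4$ with probability $1-o(1)$. A formulation with gap $1+\epsilon$ then implies $c^Ux\ge6m-\eta m/2$. The slack of this inequality at $x^\omega$ is $\eta(m/2-|Z(\omega)|)$. We obtain \eqref{eq:farkas} once more, and the rest of the proof is unchanged.
\end{proof}

\section{Discussion}
The number of variables entered the lower bound only through the support of a dual solution. So we have proved something slightly stronger. Take any formulation of our instance with gap $1+\epsilon$ and at most $2^{n^{1-\alpha}}$ constraints. For all but a vanishing fraction of the objectives $c^U$, it takes $n^{\Omega(\alpha k/\epsilon)}$ of those constraints to certify a bound within a factor $1+\epsilon$ of the optimum. A cutting-plane method drawing on the formulation must therefore generate that many rows, however well it chooses them.

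We have made no attempt to optimize $C$, and two cases are left open. First, when $\alpha$ is much smaller than $\epsilon$, Section~\ref{sec:upper} gives $n^{O(k)}$ variables, and we have no matching lower bound. Our construction stops working there because a broken walk can afford a fresh start in every stretch. Second, we have not matched part (b) for the covering version. Lemma~\ref{lem:filter} rests on the fact that a packing contains few profitable items, whereas a cover may contain many expensive ones.

\end{document}
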